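# A fixed-parameter algorithm for the 0-1 knapsack problem with clustered weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Some of the hardest benchmark instances of the 0-1 knapsack problem have weights that form a few narrow groups. Jooken, Leyman and De Causmaecker derived hardness features from such groups and from inclusionwise maximal solutions (IMSs). Standard dynamic programming handles these instances in time that either grows with the capacity or has the number of groups in the exponent. We show that both can be avoided.

If the $n$ weights form $g$ groups of spread at most $\delta$, then for every $\varepsilon>0$ the instance can be solved deterministically in time $f(g,\varepsilon)(n+\min\{n,\delta\}\delta^{1+\varepsilon})$, times a fixed polynomial in the bit length of the numbers. The profits, the capacity and the positions of the groups are arbitrary. Under the Strong Exponential Time Hypothesis, no algorithm that is polynomial in $n$ lowers the exponent of $\delta$ below 1. The result follows from an algorithm for bounded integer programs in which $Ax$ must lie in an arbitrary polyhedron. That algorithm is fixed-parameter tractable in the number of rows of $A$, and its running time is almost linear in the largest subdeterminant, up to a polynomial in the input size. Any linear function can be optimized over the IMSs with one more factor $n$. In contrast, counting the IMSs exactly is W[1]-hard in $g$, even when $\delta$ is given in unary.

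## 1. Introduction

An instance of the 0-1 knapsack problem consists of a capacity $c$ and $n$ items with weights $w_j$ and profits $p_j$, all positive integers. The problem is

$$\max\Big\{\sum_{j=1}^n p_jx_j\ :\ \sum_{j=1}^n w_jx_j\le c,\ x\in\{0,1\}^n\Big\}.\tag{1}$$

Although it is NP-hard, most benchmark instances are solved quickly. A long line of work therefore asks which properties make an instance hard. Jooken et al. (2022a) constructed instances that are very difficult for the leading solvers by adding small noise to a few group values. Jooken et al. (2022b) then proposed features for arbitrary instances, based on the following two notions.

**Definition 1.** A feasible solution is an *inclusionwise maximal solution* (IMS) if no further item fits. We write $X$ for the set of IMSs.

**Definition 2.** The weights form *$g$ groups of spread at most $\delta$* if the items can be divided into at most $g$ sets such that two weights in the same set differ by at most $\delta$. We always take $\delta\ge1$. The *clustering cost* is
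$$h(g)=\min_{\mu_1,\dots,\mu_g}\sum_{j}\min_i\,(w_j-\mu_i)^2 .$$

The evidence for these features is empirical, and two questions remain. The first is whether the clustering of the weights provably limits the hardness of an instance. A dynamic program that records the number of items taken from each group and their total noise can have about $(n/g+1)^g\,n\delta$ states, and it was not clear whether $g$ has to appear in the exponent. The second question is raised in the conclusions of Jooken et al. (2022b). Their algorithm for the counting-based features takes $O(nc)$ operations, and they ask what can be done for very large capacities.

Our contributions are as follows. Here $0<\varepsilon\le1$, $L$ denotes the bit length of the numbers, and $f(g,\varepsilon)=(2g/\varepsilon)^{O(g^2/\varepsilon^4)}$.

1. We solve instances with $g$ groups of spread at most $\delta$ in time $f(g,\varepsilon)(n+\min\{n,\delta\}\delta^{1+\varepsilon})L^{O(1)}$ (Theorem 2). Consequently every instance can be solved in time $f(g,\varepsilon)(n+h(g)^{1+\varepsilon})L^{O(1)}$, for every $g$. Under the Strong Exponential Time Hypothesis (SETH), time $\delta^{1-\varepsilon}(n+L)^{O(1)}$ is impossible.
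2. We obtain this from a general result (Theorem 1) on maximizing a linear function of bounded integer variables subject to $Ax\in P$, where $A$ has $m$ rows and $P$ is any polyhedron. The time is $f(m,\varepsilon)\Delta^{1+\varepsilon}$ times a fixed polynomial in the input size, where $\Delta$ is the largest $m\times m$ subdeterminant of $A$ in absolute value.
3. With one more factor $n$ we optimize any linear function over $X$ (Corollary 2). This gives the smallest and largest weight of an IMS, and the exact values of two quantities for which Jooken et al. (2022b) proved lower bounds.
4. Unless FPT = W[1], the feature $|X|$ cannot be computed in time $(n+\delta+L)^{O(1)}$ times any computable function of $g$ (Theorem 3). In this parameterization, computing the feature is harder than solving the instance.

Section 2 discusses related work. Section 3 develops the general algorithm, Section 4 applies it to knapsack instances and their features, and Section 5 concludes.

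## 2. Related work

Practical knapsack solvers combine dynamic programming with bounds. The best known example is Combo (Martello et al., 1999), and a recent one is due to da Silva et al. (2026). The search for hard instances was pursued by Pisinger (2005), Smith-Miles et al. (2021) and Jooken et al. (2022a). Ciccarelli et al. (2026) study the hardness of approximating optimization problems over inclusionwise extremal solutions.

A first group of theoretical papers treats the two extreme cases of our setting. With $g$ distinct weights and no noise, the problem is fixed-parameter tractable in $g$ (Etscheid et al., 2017), by a reduction to the algorithm of Lenstra (1983). With a single group of small weights, it can be solved in time $\tilde O(n+w_{\max}^2)$ (Bringmann, 2024; Jin, 2024). Noise makes the weights distinct, and large group values make $w_{\max}$ large, so neither result covers the general case.

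A second group of papers concerns integer programs with $m$ rows and entries bounded by $W$. For a fixed right-hand side and bounded variables, Eisenbrand and Weismantel (2020) obtained $(mW)^{O(m^2)}$ times a polynomial, and Gribanov et al. (2020) studied the problem in terms of $\Delta$. Chen et al. (2026a,b,c) recently made the exponent of $W$ linear in $m$, for feasibility and for optimization. Applying such a result directly to clustered weights requires guessing the number of items taken from each group, which again puts $g$ in the exponent.

When the right-hand side is not fixed, Dadush et al. (2023) minimize a convex function of $Ax$ over binary $x$ in time $(mW)^{O(m^2)}$ times a polynomial. Randolph and Węgrzycki (2024) highlight the case in which $Ax$ must lie in a hyperplane. Dhar et al. (2026) reach randomized time $(mW)^{O(m)}$ times a polynomial for $Ax\in P$, for variables without individual upper bounds. Clustered knapsack instances need upper bounds, a free right-hand side and an arbitrary objective together. Theorem 1 allows all three, with an exponent of $\Delta$ that is essentially optimal under SETH.

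Our algorithm borrows several known ideas:

- branching on lattice hyperplanes (Lenstra, 1983);
- the core of items with small reduced cost (Balas and Zemel, 1980);
- the finite group associated with a basis (Gomory, 1969);
- dissociated sets and the passage to progressions of higher dimension, as in the inverse Littlewood–Offord theory of Tao and Vu (2009).

Additive structure among the items near the core is also central to the algorithms of Bringmann and Jin. We combine these ideas in a recursion whose total state space stays almost linear in $\Delta$.

## 3. Integer programs with a polyhedral constraint

Let $A\in\mathbb Z^{m\times n}$ have rank $m\ge1$, and let $\Delta$ be the largest absolute value of its $m\times m$ minors. Let $p\in\mathbb Z^n$ and $b\in\mathbb Z_{>0}^n$, and let $P\subseteq\mathbb R^m$ be given by rational inequalities. We consider

$$\max\{p\cdot x\ :\ Ax\in P,\ 0\le x\le b,\ x\in\mathbb Z^n\}.\tag{2}$$

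Let $L\ge 2$ be an upper bound on $\log_2n$, on the encoding length of $P$, and on the bit length of each entry of $A$, $p$ and $b$.

**Theorem 1.** *For $0<\varepsilon\le1$, problem (2) can be solved deterministically in time*
$$(2m/\varepsilon)^{O(m^2/\varepsilon^4)}\,\big(n+\min\{n,\Delta\}\,\Delta^{1+\varepsilon}\big)\,L^{O(1)},$$
*where all implied constants are absolute.*

We first decide whether a solution of value at least a given integer $V$ exists. The algorithm keeps lists of dynamic programming states, each confined to a convex body. At every node it either proves that a fractional solution can be rounded without falling below $V$, or finds an obstruction on which it can branch. Table 1 summarizes the accounting, with the parameters defined in (3) below.

**Table 1.** The branching steps, as established in Lemmas 4 and 6.

| Step | Factor by which the total volume can grow | Occurrences on a path |
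|---|---|---|
| Hyperplanes | $D^{O(1)}$ | at most $D$ per phase |
| Splitting | $2D$ | at most $H$ per phase |
| Sublattice | $1$ | at most $\log_2N$ in total |
| Lifting | $2M/Q$ | at most $mr$ in total |
| End of a phase | $D^{O(rD)}$ | once per phase |

### 3.1. Subproblems

We regard variable $j$ as $b_j$ identical 0-1 items. Items with the same column of $A$ have the same *type*. Subsection 3.5 explains how to avoid listing all copies.

A *subproblem* consists of:

- a lattice $\Gamma$ of full rank in $\mathbb R^d$;
- a set $S$ of items, with profits $p_j$ and vectors $a_j\in\Gamma$ that span $\mathbb R^d$;
- a list $F$ of *states* $(u,v)\in\Gamma\times\mathbb Z$ with distinct vectors $u$;
- a polyhedron $P\subseteq\mathbb R^d$;
- a finite set $\Theta$ of vectors such that $U=\{\omega:|\theta\cdot\omega|\le1\text{ for all }\theta\in\Theta\}$ is bounded.

A *solution* is a state $(u,v)$ together with $x\in\{0,1\}^S$ such that $u+\sum a_jx_j\in P$ and $v+\sum p_jx_j\ge V$. The body $U$ does not affect the solutions. It controls the size of the list.

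Volumes and determinants are normalized so that $\Gamma$ has determinant 1, and $\Gamma^*$ is the dual lattice. We write $\Delta(S)$ for the largest absolute determinant of $d$ item vectors, and $\|\theta\|_U=\max_{\omega\in U}\theta\cdot\omega$. The *width* of $\theta$ is the difference between the largest and smallest value of $\theta\cdot u$ over the states.

A basis of item vectors is *dominant* if every item vector has coordinates in $[-1,1]$ with respect to it. One is found by at most $\Delta(S)$ exchanges, each of which increases the determinant. A set of items is *dissociated* if its subsets have distinct vector sums. If it is a maximal dissociated subset of a collection of items, then every vector of the collection is a difference of two of these sums.

Fix an integer $r\ge2$ and a dominant basis $B$ of the columns of $A$. Put $N=2m^m|\det B|$. By Hadamard's inequality, $\Delta\le N\le2m^m\Delta$. Put $D=m(r+1)+1$, let $s$ be the least positive integer with $2^s>(2s+1)^DN$, and set

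$$Q=\lceil DN^{1/(mr)}\rceil,\quad T=16s^5Q,\quad K=D^{r+1},\quad H=rD,\quad M=6TsK^H.\tag{3}$$

Then $D+\log_2N<s=O(\log N+D\log D)$.

**Lemma 1.** *Suppose that $U$ contains $d$ linearly independent vectors of $\Gamma$.*

*(a) Any $d$ vectors in $U$ have absolute determinant at most $d!\,2^{-d}\operatorname{vol}U$.*

*(b) A translate of $\lambda U$ contains at most $(\lambda+d)^d\operatorname{vol}U$ points of $\Gamma$.*

*(c) If $\|\theta\|_U=K$, then $U\cap\{|\theta\cdot\omega|\le1\}$ contains $U/K$ and has volume at most $(d/K)\operatorname{vol}U$.*

*(d) If $d\le D$ and $\Delta(S)\le N$, then every dissociated set has fewer than $s$ items.*

*Proof.* For (a), $U$ contains the cross-polytope spanned by the vectors. For (b), $dU$ contains a fundamental domain of $\Gamma$, and its translates by the lattice points are disjoint.

In (c) the inclusion is clear. By Brunn's theorem, the central section orthogonal to $\theta$ is the largest one. The slab therefore cuts out of $U$ at most the volume of a cylinder over this section, of half-height 1 as measured by $\theta$. On the other hand, $U$ contains a double cone over the section of half-height $K$.

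For (d), the subset sums of $s$ items have coordinates in $[-s,s]$ with respect to a dominant basis. This region contains at most $(2s+1)^dN<2^s$ lattice points. ∎

The *relaxation* $C$ of a subproblem consists of all $q=(\xi,y)$, where $\xi$ is a probability vector on $F$ and $y\in[0,1]^S$, such that
$$z(q):=\sum_{(u,v)\in F}\xi_uu+\sum_ja_jy_j\in P,\qquad \operatorname{val}(q):=\sum_{(u,v)\in F}\xi_uv+\sum_jp_jy_j\ge V .$$
We measure how freely the items can move in $C$ by the symmetric polytope
$$Z=\Big\{\sum_jt_ja_j\ :\ (\xi,y)\in C,\ |t_j|\le\min(y_j,1-y_j)\text{ for all }j\Big\}.$$
Its support function is $\varphi(\theta)=\max_C\sum_j|\theta\cdot a_j|\min(y_j,1-y_j)$. Considering the midpoint of two points of $C$ gives

$$\sum_j|\theta\cdot a_j|\,|y_j-y_j'|\le2\varphi(\theta)\qquad\text{for all }(\xi,y),(\xi',y')\in C.\tag{4}$$

Call $\theta$ *short* if $|\theta\cdot a_j|\le1/M$ for all $j\in S$. We will maintain three invariants.

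- **(I1)** $d<D$, $\Delta(S)\le N$, and $a_j\in U/(6Ts)$ for all $j\in S$.
- **(I2)** Every $\theta\in\Theta$ has width at most 2. Thus two state vectors differ by an element of $2U$.
- **(I3)** At most $H$ members of $\Theta$ are not short, and each of them satisfies $\varphi(\theta)\le32DK$.

### 3.2. Dynamic programming

The first operation moves items into the list of states.

**Lemma 2 (elimination).** *Let $C\ne\emptyset$ and $E\subseteq S$. Suppose that any two points of $C$ satisfy*
$$\sum_{j\in E}|y_j-y'_j|\le R\quad\text{and}\quad\sum_{j\in E}|\theta\cdot a_j||y_j-y'_j|\le\tau\ \text{ for all }\theta\in\Theta.$$
*Then we can replace $S$ by $S\setminus E$, and $F$ by a new list, such that:*

*(a) every new state is an old state plus a subset of $E$;*

*(b) if there was a solution, there still is one;*

*(c) the width of each $\theta\in\Theta$ grows by at most $2\tau$, also in all intermediate lists.*

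*Proof.* Fix $(\xi,y)\in C$. Process $E$ in blocks of items of equal type. For a block $E_i$, extend every state by the $\nu$ most profitable items of $E_i$, for each integer $\nu\in[0,|E_i|]$ within distance $R$ of $\sum_{j\in E_i}y_j$. For each vector, keep only the most profitable state.

Let $E'$ be the set of items processed so far. Keep a vector $u$ only if, for every $\theta\in\Theta$, the number $\theta\cdot(u-\sum_{j\in E'}a_jy_j)$ lies within distance $\tau$ of the interval spanned by the values of $\theta$ on the original list. This gives (a) and (c).

Every solution is a point of $C$, so its block counts and partial sums pass all the tests. After each block, some surviving state therefore has the same vector as its partial sum and at least the same profit. This gives (b). ∎

By (a), each point of the new relaxation gives a point of the old one with the same $z$ and the same remaining coordinates $y_j$. Hence elimination enlarges neither $z(C)$ nor $\varphi$.

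The second operation is a *restart*. It is also defined when the item vectors no longer span $\mathbb R^d$. Let $\mathcal W$ be their span, let $d'=\dim\mathcal W$, and let $B$ be a dominant basis of the items. Tile each translate of $\mathcal W$ that contains a state by translates of the cell $MB[0,1)^{d'}$.

Each cell that contains states defines a new subproblem with exactly those states. We translate its states and its polyhedron so that one state vector becomes 0, and we restrict to $\mathcal W$ and the lattice $\Gamma\cap\mathcal W$. Its set $\Theta$ consists of the coordinate functionals of $B$ divided by $M$. These are short and have width at most 1. Its body $U'$ has volume $(2M)^{d'}|\det B|$. Every solution belongs to one of the new subproblems.

**Lemma 3 (restart).** *Suppose that $U$ contains $d$ independent lattice vectors, that all item vectors lie in $U/M$, and that all widths are at most $\lambda$. Then the new bodies satisfy*
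$$\sum\operatorname{vol}U'\le2^d(\lambda+2d)^d\operatorname{vol}U.$$

*Proof.* The cells are disjoint, and each contains exactly $M^{d'}|\det B|$ points of $\Gamma$. A point of a cell differs from a state in that cell by an element of $dU$. So all occupied cells lie in one translate of $(\lambda+d)U$, and Lemma 1(b) applies. ∎

### 3.3. The algorithm

We use the main step of the algorithms of Lenstra (1983) and Kannan (1987) in the following form. Let $Y\subseteq\mathbb R^d$, with $d\le D$, be a rational polytope whose affine hull meets $\Gamma$. In time $D^{O(D)}$ times a polynomial, one can do one of two things:

- find $\theta\in\Gamma^*$ that is not constant on $Y$ and takes at most $D^{O(1)}$ integer values on $Y$; or
- conclude that every translate of $Y/8$ inside the affine hull of $Y$ meets $\Gamma$.

To do so, one approximates $Y$ by an ellipsoid within a polynomial factor, computes a shortest dual vector for the corresponding norm, and applies the flatness theorem (Kannan and Lovász, 1988). Oracle access to $Y$ suffices (Grötschel et al., 1988).

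The root is obtained by applying a restart to the input, with $\Gamma=\mathbb Z^m$ and $F=\{(0,0)\}$. A *phase* is the part of a path between two restarts. Each subproblem runs through the following steps until it is discarded, accepted or replaced by children. The answer is yes if some subproblem is accepted.

**Step 1 (bounding).** Discard the subproblem if $C$ is empty or the affine hull of $z(C)$ misses $\Gamma$. Otherwise, accept it if $d=0$.

**Step 2 (hyperplanes).** Apply the procedure above to $Y=z(C)$. If it returns $\theta$, create one child for each integer value of $\theta$ on $Y$, and add the corresponding equation to $P$.

**Step 3 (splitting).** Test whether $32D\,U\subseteq Z$ by checking the vertices of $U$. If not, separation gives $\theta$ with $\varphi(\theta)<32D\|\theta\|_U$. Scale it so that $\|\theta\|_U=K$. By (I2) its width is at most $2K$.

Divide $F$ into at most $2K$ lists on which $\theta$ has width at most 1. Create a child for each list and add $\theta$ to $\Theta$. If this is the $H$-th splitting of the phase, the children go to the end of the phase.

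**Step 4 (core).** Let $V+\sigma$ be the maximum of $\operatorname{val}$ over $C$. By linear programming duality there is a vector $\lambda$ with
$$V+\sigma=\max_{(u,v)\in F}(v-\lambda\cdot u)+\sum_j\max(0,p_j-\lambda\cdot a_j)+\max_{z\in P}\lambda\cdot z.$$
Put $\rho_j=|p_j-\lambda\cdot a_j|$. Let $\bar x_j=1$ if $p_j>\lambda\cdot a_j$, and $\bar x_j=0$ otherwise. For every $q=(\xi,y)$ with $z(q)\in P$ we then have

$$\operatorname{loss}(q):=V+\sigma-\operatorname{val}(q)=\sum_u\xi_u\alpha_u+\sum_j\rho_j|y_j-\bar x_j|+\gamma(z(q)).\tag{5}$$

Here $\alpha_u\ge0$ is the gap between a state and the first maximum, and $\gamma(z)\ge0$ is the gap between $z$ and the last maximum. Some state has $\alpha_u=0$, and $q\in C$ exactly when the loss is at most $\sigma$.

Call an item *expensive* if $\rho_j>\sigma/T$, and *cheap* otherwise. Extract $8s^4Q$ disjoint *layers* from the cheap items, each a maximal dissociated subset of the cheap items not yet used. Let $J$ be their union. By Lemma 1(d), $|J|\le T/2$.

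Let $E$ consist of $J$ and the expensive items, and let $S'=S\setminus E$ be the *core*. By (5), the expensive items satisfy $\sum|y_j-\bar x_j|\le T$ on $C$, also when $\sigma=0$. Hence

$$\sum_{j\in E}|y_j-\bar x_j|\le3T/2\qquad\text{on }C.\tag{6}$$

The core spans $\mathbb R^d$. Indeed, if $\theta\ne0$ vanished on it, then (6) and (I1) would give $\varphi(\theta)\le\|\theta\|_U$, which contradicts $32D\,U\subseteq Z$.

**Step 5 (characters).** Let $B'$ be a dominant basis of the core, and let $\Lambda$ be the lattice it generates. The characters of the group $\Gamma/\Lambda$ correspond to the classes $\chi\in\Lambda^*/\Gamma^*$. Look for a nonzero class with
$$\operatorname{dist}(\chi\cdot a_j,\mathbb Z)\le1/Q\quad\text{for all }j\in S'.$$
If there is none, **accept**. Otherwise eliminate $E$. By (6) and (I1), Lemma 2 applies with $R=3T$ and $\tau=1/(2s)$. There are now two cases.

- *Sublattice.* Suppose that $\chi\cdot a_j\in\mathbb Z$ for all $j\in S'$. Let $\Gamma'=\{\omega\in\Gamma:\chi\cdot\omega\in\mathbb Z\}$. Create one child for each coset of $\Gamma'$ that contains states, translate it into $\Gamma'$, and give it the lattice $\Gamma'$.
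- *Lifting.* Otherwise, append to every item vector and every state vector $\omega$ the integer nearest to $\chi\cdot\omega$. Replace $\Gamma$ by $\Gamma\times\mathbb Z$ and $P$ by $P\times\mathbb R$. The old members of $\Theta$ ignore the new coordinate, and we add the functional $(\omega,t)\mapsto(Q/M)(\chi\cdot\omega-t)$. This changes neither the solutions nor the relaxation. The resulting child goes to the end of the phase.

**End of a phase.** Discard the subproblem if $C$ is empty. Otherwise let $E$ be the set of items with $a_j\notin U/M$. Each such item has $|\theta\cdot a_j|>1/M$ for one of the at most $H$ functionals that are not short. By (I3) and (4), any two points of $C$ satisfy
$$\sum_{j\in E}|y_j-y'_j|\le R:=64HDKM.$$
Lemma 2 therefore applies with $\tau=64HDK$: use the bound $R$ for the short functionals, and (4) for the others. Eliminate $E$, forget the equations added in Step 2, and restart.

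Every state represents an actual choice of the eliminated items, and the original constraint $Ax\in P$ is never dropped. So a solution of any subproblem gives a solution of (2) of value at least $V$. Conversely, a subproblem that has a solution is either accepted or has a child with a solution. It remains to check the invariants, to justify acceptance in Step 5, and to bound the time.

**Lemma 4.** *The invariants hold, and $\Delta(S)$ never increases along a path. A path contains at most $\log_2N$ sublattice steps and at most $mr$ liftings. A phase contains at most $D$ hyperplane steps.*

*Proof.* We use induction along the path, starting with $\Delta(S)$. Removing items cannot increase it while they still span. A sublattice step divides it by at least the index of $\Gamma'$, which is at least 2.

Suppose that the dimension drops in a restart. Extend a basis of the remaining items by items that were present before the last elimination. In a basis of $\Gamma$ that extends a basis of $\Gamma\cap\mathcal W$, the resulting matrix is integral and block triangular. The new determinant thus divides an old one.

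In a lifting, the added functional vanishes on the lifted basis $B'$ but not on all lifted items. So the lifted items span $\mathbb R^{d+1}$. In any of their determinants, subtract $\chi\cdot a_j$ from the last entry of column $j$ and expand along the last row. Since $d+1\le D$, this shows that $\Delta(S)$ is multiplied by at most $D/Q\le N^{-1/(mr)}$.

We always have $\Delta(S)\ge1$. This gives the bounds on sublattice steps and liftings, and also $d\le m+mr<D$.

At the start of a phase the item vectors lie in $U/M$. After $i\le H$ splittings they lie in $K^iU/M\subseteq U/(6Ts)$, by Lemma 1(c). The functional added by a lifting is short. This proves (I1).

Every functional has width at most 1 when it is introduced. An elimination in Step 5 adds at most $1/s$, and this happens at most $\log_2N+1\le s$ times. This proves (I2).

Only splitting introduces functionals that are not short. They satisfy $\varphi(\theta)\le32DK$ at that moment, and $\varphi$ does not grow during a phase. This proves (I3).

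Finally, the dimension of $z(C)$ does not grow in a phase before a lifting ends it, and every hyperplane step lowers this dimension. ∎

### 3.4. Rounding a fractional solution

**Lemma 5.** *A subproblem that is accepted in Step 5 has a solution.*

*Proof.* We first prepare the layers so that they can correct any small error. We then round a suitable point of $C$.

*Short representations.* Let $B_0$ be a maximal dissociated subset of the core, so that $|B_0|<s$. Let $e\in\Gamma$ have coordinates in $[-d,d]$ with respect to $B'$. We claim that $e$ is an integer combination of $B_0$ and $B'$ with coefficients of absolute value at most $2s^3Q$.

For each $a\in B_0$, let $\kappa_a$ be the sum of $s$ uniform random elements of $\{0,\dots,sQ-1\}$, all independent. Let $\chi$ be a nonzero class. Some core item has $\operatorname{dist}(\chi\cdot a_j,\mathbb Z)>1/Q$. Its vector is a signed sum of elements of $B_0$, so some $a\in B_0$ has $\operatorname{dist}(\chi\cdot a,\mathbb Z)>1/(sQ)$. For this $a$,
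$$\Big|\frac1{sQ}\sum_{\nu=0}^{sQ-1}\exp(2\pi i\nu\,\chi\cdot a)\Big|\le\frac1{2sQ\operatorname{dist}(\chi\cdot a,\mathbb Z)}<\frac12 .$$
Thus every nontrivial Fourier coefficient of the distribution of $\sum\kappa_aa$ in $\Gamma/\Lambda$ has modulus less than $2^{-s}$. The group has order at most $N<2^s$. By Fourier inversion, every class has positive probability.

Choose values $\kappa_a\le s^2Q$ with $e-\sum\kappa_aa\in\Lambda$. This vector has integer coordinates with respect to $B'$, of absolute value at most $d+s^3Q\le2s^3Q$. The claim follows.

*Preparing the layers.* The lists $B_0$ and $B'$ have at most $2s$ entries together. Assign $4s^3Q$ layers to each entry $a$. Since $a$ belongs to the core, each of these layers has two subsets whose vector sums differ by $a$. Select the first subset in half of these layers and the second subset in the other half. Select nothing in unassigned layers.

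This defines $x_j$ for $j\in J$. By switching layers we can add any multiple $\kappa a$ with $|\kappa|\le2s^3Q$. By the claim, we can therefore add any vector $e$ as above. Whatever values the items of $J$ finally take, they contribute at most $|J|\sigma/T\le\sigma/2$ to (5).

*A flexible point.* Choose $\omega_1,\dots,\omega_d\in U$ with maximal determinant. Then $U\subseteq\sum_i[-1,1]\omega_i$. Since Step 3 did not branch, there are points $q^i\in C$ and vectors $t^i$ that witness $32D\omega_i\in Z$. Let $q^0$ be the average of the $q^i$, and let $q^*\in C$ have loss 0. Since Step 2 did not branch, there is $q'\in C$ such that
$$q=(\xi,y)=\tfrac34q^*+\tfrac18q^0+\tfrac18q'$$
satisfies $z(q)\in\Gamma$. Its loss is at most $\sigma/4$.

Put $\eta_j=\min(y_j,1-y_j)$. By concavity, $\eta_j\ge\frac1{8d}\sum_i|t^i_j|$. Hence for every $\theta$,
$$\sum_{j\in S}\eta_j|\theta\cdot a_j|\ge\frac{32D}{8d}\sum_i|\theta\cdot\omega_i|\ge4\|\theta\|_U.$$
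By (6) and (I1), the items of $E$ contribute at most $\|\theta\|_U$ to the left-hand side. Comparing support functions gives

$$3U\subseteq\Big\{\sum_{j\in S'}t_ja_j:|t_j|\le\eta_j\Big\}.\tag{7}$$

*Rounding.* Replace $\xi$ by a single state with $\alpha_u=0$. Set the expensive items to $\bar x_j$, and set the items of $J$ as above. The first change moves $z(q)$ by an element of $2U$, by (I2). The other changes move it by an element of $U$, by (6) and (I1). By (7), we can restore $z(q)$ by replacing $y_j$ with $y_j+t_j$ on the core.

We have $|y_j+t_j-\bar x_j|\le2|y_j-\bar x_j|$. The terms of (5) that do not belong to $J$ therefore now add up to at most $2\operatorname{loss}(q)\le\sigma/2$.

Keep the vector sum of the core fixed, and move its coordinates to a vertex that minimizes its contribution to (5). At most $d$ coordinates remain fractional. Set them to $\bar x_j$, which does not increase that contribution.

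All variables are now integral. The total vector differs from $z(q)\in\Gamma$ by a lattice vector with coordinates in $[-d,d]$ with respect to $B'$. Correct this difference with the layers. The result has total vector $z(q)\in P$ and loss at most $\sigma/2+\sigma/2$, so it is a solution. ∎

### 3.5. Running time

**Lemma 6.** *The sum of $\operatorname{vol}U$ over all subproblems is at most $D^{O(r^2D^2)}N^{1+O(1/r)}$.*

*Proof.* We first verify the factors in Table 1.

- A hyperplane step creates $D^{O(1)}$ children with the same body.
- A splitting creates at most $2K$ children and multiplies the volume by at most $D/K$.
- A sublattice of index $\ell$ gives at most $\ell$ children and divides the normalized volume by $\ell$.
- A lifting multiplies the volume by $2M/Q$.
- At the end of a phase, the widths are at most $2+128HDK=D^{O(r)}$. Lemma 3 gives the factor $D^{O(rD)}$.

Apart from liftings, the factors of one phase thus multiply to $D^{O(rD)}$.

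Call a completed phase *regular* if it ends with its $H$-th splitting and the restart preserves the dimension. A path has at most $mr$ liftings and at most $m+mr$ drops in dimension. So at most $2D$ of its phases, including the last one, are not regular.

Consider a regular phase that starts with $\Delta(S)=\Delta_0$. Its initial body has volume at most $(2M)^d\Delta_0$. The splittings multiply this by at most $(D/K)^H=D^{-r^2D}$, and sublattice steps only decrease it. The items that remain at the end lie in $U/M$. By Lemma 1(a), the next phase has
$$\Delta(S)\le d!\,D^{-r^2D}\Delta_0\le D^{-r^2D/2}\Delta_0 .$$
A path therefore has at most $2\log N/(r^2D\log D)$ regular phases. Their factors multiply to $N^{O(1/r)}$.

It follows that the product of all factors on a path is at most
$$\Phi=D^{O(rD^2)}(2M/Q)^{mr}N^{O(1/r)}.$$
Divide the volume of each node by the product of the factors on the path to it. By induction, these quotients add up on every level of the tree to at most the volume of the root. That volume is at most
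$$(2M)^mN\le(2M/Q)^m(2D)^mN^{1+1/r}.$$
Each level therefore has total volume at most $\Phi$ times this bound, and there are $D^{O(1)}\log N$ levels.

Finally, $M/Q=96s^6D^{r(r+1)D}$. The inequality $(\ln N)^k\le(kr)^kN^{1/r}$ gives $s^{O(D)}\le D^{O(D)}N^{1/r}$, and the lemma follows. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 show that the decision procedure is correct. We now describe its implementation.

*Items.* All columns of $A$ lie in $B[-1,1]^m$ for a dominant basis $B$. So the number of types is $n'\le\min\{n,3^m\Delta\}$. Sort each type by profit once, and store prefix sums of multiplicities and profits.

In every subproblem, the items of a type form an interval of this order. Indeed, the cheap items form an interval, we can take the items of $J$ from one of its ends, and the end of a phase removes whole types. Each elimination thus has at most $2n'$ blocks, and the profit of a prefix of a block is found by binary search.

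*Linear programs.* Consider the polytope
$$\operatorname{conv}\{(u,v,0):(u,v)\in F\}+\sum_{j\in S}\{(ya_j,\,yp_j,\,ta_j):|t|\le\min(y,1-y)\}\subseteq\mathbb R^{2d+1}.$$
Both $z(C)$ and $Z$ are projections of its intersection with $P\times[V,\infty)\times\mathbb R^d$.

A linear function is maximized over this polytope by scanning $F$ and dividing each type into at most three intervals. By the equivalence of optimization and separation (Grötschel et al., 1988), polynomially many such calls give affine hulls, separating hyperplanes, optimal values and dual multipliers. They also give a point of $C$ as a convex combination of $O(d)$ answers. The time is $|F|+n'$ times a polynomial in $D$ and the bit length. The body $U$ has $D^{O(D)}$ vertices to check in Step 3.

*Bit lengths.* At each restart, use coordinates of the lattice in which $B$ is in Hermite normal form. The item vectors and state vectors then have entries of $O(\log(DMN))$ bits. The polyhedron is the preimage of the input polyhedron under an affine map. This map is determined by the original columns of the items in $B$ and by one subset sum of columns. So bit lengths do not accumulate from one phase to the next.

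Within a phase, a sublattice is stored by its Hermite normal form. Each of the at most $D+H$ hyperplane and splitting steps multiplies the bit length by at most $D^{O(1)}$. All numbers therefore have $D^{O(rD)}L$ bits.

*Cost of a subproblem.* By Lemmas 1(b) and 2(c), all lists have at most $D^{O(rD)}\operatorname{vol}U$ entries. An elimination extends each entry in $O(R)$ ways per block, where $R\le64HDKM$.

There are at most $M$ layers. Each is found by one greedy pass over the types, which maintains the list of subset sums. These sums lie in $U$. By Lemma 1(a), the number of characters and the number of exchanges needed for a dominant basis are at most $d!\operatorname{vol}U$. Each of them costs one pass over the types.

Since also $\operatorname{vol}U\ge2^d/d!$, a subproblem costs at most
$$D^{O(rD)}\,M\,n'\operatorname{vol}(U)\,L^{O(1)}.$$
We have $M\le D^{O(r^2D)}N^{O(1/r)}$. Lemma 6, with $r=\Theta(1/\varepsilon)$, now gives the stated time for the decision problem. Binary search on $V$ gives the optimal value.

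*Recovering a solution.* Divide the types into two halves, and write $Ax=z_1+z_2$ accordingly. Take $\Omega=2^{O(L)}$ larger than four times every possible coordinate of $z_1$ and $z_2$ in absolute value. Maximize
$$\Omega^{2m}\,p\cdot x+\sum_{i=1}^m\big(\Omega^{i-1}z_{1,i}+\Omega^{m+i-1}z_{2,i}\big).$$
The signed digits of the optimum reveal $z_1$ and $z_2$ for some optimal solution of (2).

Recurse on the two halves with the original profits and the polyhedra $\{z_1\}$ and $\{z_2\}$. If the rank drops, restrict to the span of the columns, which does not increase $\Delta$ (see the proof of Lemma 4). A single type is solved directly. The recursion has $O(L)$ levels, and the numbers of types on each level add up to at most $n'$. The time bound is therefore unchanged. ∎

## 4. Consequences for knapsack instances and their features

In this section $L=\lceil\log_2(2+n+c+\max_jw_j+\max_j|p_j|)\rceil$, and $f(g,\varepsilon)$ stands for $(2g/\varepsilon)^{O(g^2/\varepsilon^4)}$ with $0<\varepsilon\le1$.

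### 4.1. Clustering-based features

**Theorem 2.** *A 0-1 knapsack instance whose weights form $g$ groups of spread at most $\delta$ can be solved deterministically in time*
$$f(g,\varepsilon)\big(n+\min\{n,\delta\}\,\delta^{1+\varepsilon}\big)L^{O(1)}.$$
*The same holds with profits of arbitrary sign and with an additional lower bound on the total weight. Assuming SETH, there is no $\varepsilon>0$ for which time $\delta^{1-\varepsilon}(n+L)^{O(1)}$ is possible, even for $g=1$.*

*Proof.* Given $g$, a partition of least spread is found by binary search, with a greedy pass over the sorted weights. Let $\mu_i$ be the smallest weight in group $i$. For an item $j$ of that group, put $r_j=w_j-\mu_i\in[0,\delta]$.

Let $A$ have one indicator row for each group, and the additional row $(r_j)$ unless it is zero. Then $Ax=(k_1,\dots,k_g,t)$ records the number of items taken from each group and their total noise. The total weight is $\sum_i\mu_ik_i+t$, so the weight constraints have the form $Ax\in P$.

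Without the last row, $\Delta=1$. With it, $A$ has full row rank, and a nonzero maximal minor uses two columns $j,j'$ of one group and one column of every other group. Its absolute value is $|r_j-r_{j'}|\le\delta$. Theorem 1 now gives the upper bound.

For the lower bound, Abboud et al. (2022) prove the following under SETH. For every $\varepsilon>0$ there is $\eta>0$ such that Subset Sum with $n$ numbers and target $c$ cannot be solved in time $O(c^{1-\varepsilon}2^{\eta n})$. Such an instance is a knapsack instance with $p_j=w_j$ and one group of spread at most $c$. ∎

**Corollary 1.** *For every $g$, every 0-1 knapsack instance can be solved in time $f(g,\varepsilon)(n+h(g)^{1+\varepsilon})L^{O(1)}$.*

*Proof.* If two weights $w,w'$ share a centroid $\mu$ in an optimal clustering, then
$$h(g)\ge(w-\mu)^2+(w'-\mu)^2\ge(w-w')^2/2.$$
So Theorem 2 applies with $\delta=\max\{1,\sqrt{2h(g)}\}$. ∎

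### 4.2. Bounding-based features

**Corollary 2.** *If the weights form $g$ groups of spread at most $\delta$, then any linear function with integer coefficients of $O(L)$ bits can be minimized or maximized over $X$ in time*
$$f(g,\varepsilon)\,n\,(n+\min\{n,\delta\}\delta^{1+\varepsilon})L^{O(1)}.$$

*Proof.* If all items fit together, then $X$ has one element. Otherwise order the items by non-increasing weight. We use Lemma 1 of Jooken et al. (2022b). It states that a solution whose last unselected item is $i$ is an IMS exactly when
$$c+1-\sum_{j\ge i}w_j\ \le\ \sum_{j<i}w_jx_j\ \le\ c-\sum_{j>i}w_j .$$
For each $i$, apply Theorem 2 to the first $i-1$ items with these two bounds, and return the best result. ∎

Taking the total weight as the objective gives the features $\min_X\mathrm{totalWeight}$ and $\max_X\mathrm{totalWeight}$. We also obtain the smallest profit of an IMS, and the smallest number of items that an IMS takes from the lightest group. Theorems 2 and 3 of Jooken et al. (2022b) give lower bounds on these two quantities.

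### 4.3. Counting-based features

**Theorem 3.** *Suppose that, for instances with $g$ groups of spread at most $\delta$, the number $|X|$ can be computed in time $(n+\delta+L)^{O(1)}$ times a computable function of $g$. Then* FPT = W[1].

*Proof.* We first note that such an algorithm counts the subsets of any given weight $t$. Double all weights, add an item of weight 1, and use capacity $2t$. An IMS without the new item must have weight exactly $2t$. The IMSs with the new item correspond to the IMSs of the original weights with capacity $t-1$. The desired number is thus the difference of two values of $|X|$, for instances with at most $g+1$ groups of spread at most $2\delta$.

We use this to count the cliques of size $\kappa\ge2$ in a graph on $\{1,\dots,\nu\}$, where $\kappa\le\nu$. Deciding whether such a clique exists is W[1]-hard (Downey and Fellows, 1995).

Put $R=(\nu+1)^2$. Consider the following equations in $g=\kappa+\binom\kappa2$ nonnegative integer variables:

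$$(\nu+1)k_i+k_j+k_{ij}=R\qquad(1\le i<j\le\kappa).\tag{8}$$

In every solution, all variables are at most $R$. Call the values $0,\dots,\nu$ *allowed* for $k_i$. The allowed values for $k_{ij}$ are 0 and the numbers $R-(\nu+1)a-a'$, where $a<a'$ are adjacent vertices.

If $k_i,k_j\le\nu$, then (8) forces $k_{ij}\ge1$. An allowed value of $k_{ij}$ then forces $k_i<k_j$ to be adjacent vertices. So the solutions of (8) with allowed values correspond bijectively to the cliques.

Fix a prime $\ell>R$ and a primitive root $\zeta$ modulo $\ell$. For each variable we can find $e_1,\dots,e_R\in\{0,\dots,\ell-1\}$ with
$$\prod_{\alpha=1}^R(1+\alpha Y)^{e_\alpha}\equiv\sum_{k\text{ allowed}}Y^k\pmod{\ell,\ Y^{R+1}}.$$
Indeed, both constant terms are 1. Since $\ell>R$, Newton's identities turn the other $R$ conditions into prescribed values of $\sum_\alpha e_\alpha\alpha^i$ for $1\le i\le R$. This is an invertible Vandermonde system modulo $\ell$.

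Give each variable a group of items. For each $\alpha$, the group contains $e_\alpha$ items with noise $r_j\in[0,\ell-2]$, where $\zeta^{r_j}\equiv\alpha$. Let $k(x)$ record the number of items that $x$ selects from each group. Expanding the products gives

$$\sum_{x:\ k(x)\text{ solves (8)}}\zeta^{\,r\cdot x}\equiv\text{number of cliques}\pmod\ell.\tag{9}$$

Each group has at most $R\ell$ items. So $r\cdot x$ and all left-hand sides of (8) are smaller than $\Omega=1+(\nu+3)R\ell+gR\ell^2$.

Write the weights in base $\Omega$. The lowest digit of the weight of an item is its noise, and the other digits are the coefficients of its variable in the equations (8). These positive weights form $g$ groups of spread less than $\ell$, and no carries occur in subset sums.

For each $t<\Omega$, one subset count therefore gives the number of $x$ with $r\cdot x=t$ for which $k(x)$ solves (8). This evaluates (9) with polynomially many calls, in which $n$, $\delta$ and $L$ are polynomial in $\nu$.

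There are at most $\nu^\kappa$ cliques. Their number is therefore determined by its residues modulo the first $\kappa$ primes above $R$, and these primes are polynomial in $\nu$. ∎

### 4.4. Discussion

Corollary 1 turns the curve $h(g)$ into a guarantee. For any fixed $g$, instances with polynomially bounded $h(g)$ are solvable in polynomial time, and the degree of the polynomial does not depend on $g$. The guarantee works in one direction only, since a large value of $h(g)$ does not make an instance hard.

Jooken et al. (2022b) observed that computing $|X|$ can cost more than solving the instance. Theorems 2 and 3 show that, unless FPT = W[1], this is unavoidable for clustered weights.

Our results concern asymptotic complexity. The factor $f(g,\varepsilon)$ is very large, the algorithm has not been implemented, and we make no claim about its speed on existing benchmarks.

## 5. Conclusions and further work

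We proved that the 0-1 knapsack problem is fixed-parameter tractable in the number of weight groups, with a pseudopolynomial dependence on their spread only. Among algorithms that are polynomial in $n$, the exponent of the spread is optimal up to $\varepsilon$ under SETH. The underlying theorem applies to all bounded integer programs with a polyhedral constraint on $Ax$. Linear optimization over IMSs is tractable in the same sense, whereas counting them exactly is not, unless FPT = W[1].

Three questions remain open:

- Theorem 3 does not exclude a fixed-parameter approximation scheme for $|X|$.
- We do not know whether the factor $\delta^\varepsilon$ can be removed, or how far the dependence on $g$ can be reduced for small $\varepsilon$.
- The sublattice and lifting steps detect arithmetic structure in the core, and it would be useful to know whether simplified versions can speed up practical solvers.
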